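# Greedy Sequential Facility Location: Tight Bounds for Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential facility location selects $k$ of $M$ states to encode a sequence of length $T$ under a Markov model. Elhamifar (2019) maximizes this objective greedily, computes the marginal gains by dynamic programming, and reports a total cost of $O(k^2MT)$. We determine the optimal cost for pure dynamic programs, which use only maximum and addition, when every candidate is evaluated in every iteration. For $M\ge 2k$, and $k,T$ above absolute constants, it is
$$\Theta\big(k^2MT\min\{T,\sqrt k\}\big).$$
The lower bound is unconditional and holds arbitrarily close to submodularity, so the reported cost is unattainable in this model. The upper bound is a new algorithm that saves a factor of order $\sqrt k$ over recomputation when $T\ge\sqrt k$. For every fixed Markov order $d\ge2$, recomputation is optimal in the same model, at cost $\Theta(k^{d+2}MT)$. For unrestricted algorithms we give a reduction: returning the greedy set in time $O(k^2MT)$ would solve maximum-weight 8-clique, with polynomially bounded integer weights, in time $O(n^7\log n)$.

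## 1. Introduction

Greedy selection is a standard way to summarize data, because it has approximation guarantees (Nemhauser et al., 1978) and is cheap to run. For ordinary facility location, it suffices to remember the best current representative of each of the $T$ data points. All marginal gains over all $k$ iterations then cost $O(kMT)$.

**Sequential Facility Location:** Elhamifar (2019) adds a transition score between the representatives of consecutive points. Each marginal gain then requires a best-path computation (Viterbi, 1967), and performing these separately costs $O(k^3MT)$. Section 3.2 of that paper argues that reusing tables across iterations lowers the cost to $O(k^2MT)$. That count overlooks that a new state can change the partial maxima of all old states. This leaves open how much work can really be shared.

**Lower Bounds for Path Problems:** Backurs & Tzamos (2017) reduce weighted clique problems to a single Viterbi computation. Their bound cannot be multiplied by the number of greedy evaluations, since the evaluated sets overlap heavily. Saha et al. (2024) show, under the minimum-weight 4-clique hypothesis, that recomputation is essentially optimal for shortest paths under edge insertions. The weighted clique hypotheses have since been refuted (Alman & Vassilevska Williams, 2026). We therefore prove unconditional bounds for max-plus circuits, the usual model of pure dynamic programming (Jerrum & Snir, 1982; Jukna, 2023). This model contains the recursion of Elhamifar (2019) and allows arbitrary reuse of intermediate values.

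**Paper Contributions:** We give an exact implementation of the greedy algorithm with $O(k^2MT\min\{T,\sqrt k\})$ operations (Theorem 1). For $M\ge2k$ and sufficiently large $k,T$, we prove that it is optimal among pure implementations that evaluate every candidate, even those told the greedy sequence in advance (Theorem 2). On long sequences, the right exponent of $k$ in this model is thus $5/2$. For Markov order $d\ge2$, sharing work saves only a constant factor (Theorem 3). Outside the model we prove a reduction from weighted cliques, not a lower bound (Corollary 1).

## 2. Background Review

This section recalls the objective and the one circuit lower bound that we need.

### 2.1. Sequential Facility Location

We call the source items *states* and identify them with $[M]=\{1,\dots,M\}$. A *walk* is a sequence $r\in[M]^T$. After absorbing the regularization parameter and the initial scores into the similarities $s$ and the transition scores $q$, the objective is
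$$f(S)=\max_{r\in S^T}\Big(\sum_{t=1}^T s_{r_t,t}+\sum_{t=2}^T q_{r_{t-1},r_t}\Big),\qquad f(\varnothing)=0.\tag{1}$$
Scores are arbitrary nonnegative reals, as permitted by Remark 1 of Elhamifar (2019). That paper shows that $f$ is $\varepsilon$-approximately submodular, where the *level* $\varepsilon$ is
$$\max_i\ \frac{\max_j q_{j,i}-\min_j q_{j,i}}{\max_j q_{j,i}+\min_j q_{j,i}}.$$
The greedy algorithm starts with $\Lambda=\varnothing$. In each of $k$ iterations, it adds a state $i\notin\Lambda$ of largest gain $\delta(i|\Lambda)=f(\Lambda\cup\{i\})-f(\Lambda)$.

In a model of *order* $d$, the transition score is a function of $(r_{t-d},\dots,r_t)$, and an initial score is a function of $(r_1,\dots,r_d)$. Our hard instances need only the special case in which these scores sum to $\sum_{h=1}^d\sum_{t>h}q^{(h)}_{r_{t-h},r_t}$. We call $q^{(h)}$ the scores of *lag* $h$.

### 2.2. Max-Plus Circuits

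A *circuit* is a straight-line program that applies binary $\max$ and $+$ gates to its inputs and to real constants.

Consider a complete multipartite graph with at least two parts and a weight variable on each edge. A *clique* $Q$ consists of one vertex from each part, and $w(Q)$ is the sum of its edge weights. The following is the bound of Schnorr (1976), transferred to max-plus circuits as in Jerrum & Snir (1982). We include a proof because we need a local version.

**Lemma 1** *Suppose the graph has $N$ cliques. A circuit that computes $\max_Q w(Q)$ for all $w$ in a neighborhood of $0$ has at least $N-1$ max gates.*

**Proof.** Replace each max gate whose inputs differ at $w=0$ by its larger input. By continuity, this changes nothing near $0$. Next, set all constants to zero. By induction, each gate's function changes from $g(w)$ to $g(w)-g(0)$, so the output is unchanged. The circuit is now positively homogeneous, and hence is correct for all real $w$.

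Assign to each gate a set of nonnegative integer vectors. A variable gets its unit vector and a constant gets $\{0\}$. A max gate takes the union of its input sets, and an addition gate takes their Minkowski sum. The output set has the same support function, hence the same convex hull, as the set $\mathcal Q$ of edge-incidence vectors of cliques. The only integer points of this hull are the elements of $\mathcal Q$, and all of them are extreme. So the output set is $\mathcal Q$.

The set $\mathcal Q$ is *separated*: if $a,b,c\in\mathcal Q$ and $a+b\ge c$, then $c\in\{a,b\}$. Otherwise $c$ has a vertex outside $a$ and a vertex outside $b$, and an edge of $c$ containing both lies in neither.

We show by induction that a circuit with separated output set $B$ has at least $|B|-1$ max gates. Without max gates, $|B|=1$. Otherwise, let $\{a,b\}$ be the set of the first max gate. Treating this gate as a new variable expresses $B$ as a union of sets $m+e\{a,b\}$, where $e\{a,b\}$ is an $e$-fold Minkowski sum.

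Suppose $a\neq b$. A term with $e\ge2$ would violate separation, since
$$(m+ea)+(m+eb)\ge m+(e-1)a+b.$$
Two terms with $e=1$ and $m\ne m'$ would also violate it, since $(m+a)+(m'+b)\ge m+b$. Replacing the gate by its input $a$ therefore removes at most one element of $B$. If $a=b$, it removes none. The remaining set is separated, which completes the induction. ∎

## 3. The Cost of Greedy Sequential Facility Location

In this section we define the model, give the faster algorithm, and prove that it is optimal in the model.

### 3.1. Problem Formulation

The *greedy table* consists of the values $f(\Lambda\cup\{i\})$ for all $k$ iterations and all $i\notin\Lambda$. Within an iteration, these are the marginal gains up to a common additive term.

**Definition 1** *A pure implementation for sizes $(M,T,k)$ assigns a circuit to each sequence of $k$ distinct states. The circuit must output the greedy table on every input on which the greedy algorithm selects that sequence without ties. The cost is the largest number of gates in any of these circuits.*

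The choices of the greedy algorithm are therefore free, and each circuit may be tailored to them. The next example shows where the count in Elhamifar (2019) breaks down.

**Example 1** *Let $s_{i,1}$ be so large that every best prefix in $\Lambda\cup\{i\}$ starts at $i$. The best prefix that ends at $b$ at time 3 has value*
$$s_{i,1}+\max_{a\in\Lambda\cup\{i\}}\big(q_{i,a}+s_{a,2}+q_{a,b}\big)+s_{b,3}.$$
*For $a,b\in\Lambda$, the terms $s_{a,2}+q_{a,b}$ are known from earlier iterations, but the maximum over $a$ depends on $i$. The recursion must revisit all these pairs, not only the $O(k)$ pairs that contain $i$.*

### 3.2. A Faster Exact Greedy Algorithm

Add a symbol $*$, which is never selected, and times $0$ and $T+1$. All new scores are zero. For $u,v\in[M]\cup\{*\}$ and $p<t$, define
$$D_\Lambda(u,p;v,t)=\max\sum_{\tau=p+1}^t\big(q_{r_{\tau-1},r_\tau}+s_{r_\tau,\tau}\big),$$
where $r_p=u$, $r_t=v$ and $r_{p+1},\dots,r_{t-1}\in\Lambda$. Empty maxima equal $-\infty$ and are omitted from the computation. For nonempty $S$, we have $f(S)=D_S(*,0;*,T+1)$.

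Let $\ell$ be the least power of two with $\ell\ge\min\{T+1,\sqrt k\}$. A pair $p<t$ is *short* if $t-p\le\ell$. It is a *link* if, for some power of two $g\le\ell$, we have $t-p\le g$ and $g$ divides $p$ or $t$. This is the classical two-step structure for range products (Yao, 1982; Alon & Schieber, 1987). Each $g$ contributes at most $2(T+2)$ links, so
$$\sum_{\text{links }(p,t)}(t-p)=O(T\ell).\tag{2}$$
The algorithm stores $D_\Lambda(u,p;v,t)$ whenever $(p,t)$ is a link and at least one of $u,v$ is in $\Lambda$. Initially nothing is stored.

**Retrieval.** Any value on a short pair can be obtained in $O(k)$ operations. This is immediate if $t=p+1$. Otherwise, take the largest power of two $g\le\ell$ that has a multiple $\tau$ strictly between $p$ and $t$. Both $\tau-p$ and $t-\tau$ are at most $g$. If not, then $g<\ell$ and the interval contains two consecutive multiples of $g$, hence a multiple of $2g$. So $(p,\tau)$ and $(\tau,t)$ are links, and
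$$D_\Lambda(u,p;v,t)=\max_{b\in\Lambda}\big(D_\Lambda(u,p;b,\tau)+D_\Lambda(b,\tau;v,t)\big)$$
involves only stored values.

**Evaluating a candidate $i$.** Cut $[0,T+1]$ into closed intervals at the multiples of $\ell$ in $[1,T]$. Form an acyclic graph with the following nodes:

- $(*,0)$ and $(*,T+1)$;
- $(i,t)$ for $1\le t\le T$;
- $(b,t)$ for every $b\in\Lambda$ and every cut time $t$.

Join $(u,p)$ to $(v,t)$, with weight $D_\Lambda(u,p;v,t)$, whenever $p<t$ lie in a common interval. Every path from $(*,0)$ to $(*,T+1)$ expands into a walk in $\Lambda\cup\{i\}$ of the same value. Conversely, splitting such a walk at the cut times and at its visits to $i$ gives a path of at least the same value. The longest path therefore has value $f(\Lambda\cup\{i\})$.

**Inserting the winner $c$.** Write $D=D_\Lambda$ and $D'=D_{\Lambda\cup\{c\}}$. Splitting at the first interior visit to $c$, in the manner of Floyd (1962), gives
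$$D'(u,p;v,t)=\max\Big\{D(u,p;v,t),\ \max_{p<\tau<t}\big(D(u,p;c,\tau)+D'(c,\tau;v,t)\big)\Big\}.\tag{3}$$
The update has three steps.

1. Retrieve $D(u,p;c,t)$ and $D(c,p;v,t)$ for all $u,v$ and all short pairs.
2. Apply (3) with $u=c$ to all $v$ and all short pairs, in increasing order of $t-p$.
3. Apply (3) to all links and all $u,v$ of which at least one is in $\Lambda\cup\{c\}$.

In step 3, the first term of (3) was either stored or retrieved in step 1. The other terms come from steps 1 and 2.

**Theorem 1** *For first-order models, these procedures run the greedy algorithm exactly in $O(k^2MT\min\{T,\sqrt k\})$ operations, and they form a pure implementation.*

**Proof.** In an evaluation, every arc with an endpoint in $\Lambda$ spans a link, so its weight is stored. There are $O(kT)+k^2\lfloor T/\ell\rfloor$ such arcs at most. This is $O(kT\ell)$, because $\ell>T$ or $\ell^2\ge k$. The other $O(T\ell)$ arcs are retrieved at cost $O(k)$ each. All evaluations in one iteration thus cost $O(kMT\ell)$.

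In an insertion, step 1 costs $O(kMT\ell)$, step 2 costs $O(MT\ell^2)$, and step 3 costs $O(kMT\ell)$ by (2). Since $\ell\le2\min\{T+1,\sqrt k\}$, summing over $k$ iterations gives the bound. Once the winners are fixed, the computation is a fixed sequence of maxima and additions. ∎

The saving costs memory: the algorithm keeps $O(kMT\log(2k))$ values.

### 3.3. Theoretical Analysis

**Theorem 2** *Let $k\ge400$, $T\ge20$ and $M>k$. Every pure implementation for first-order models has cost*
$$\Omega\big(k^2(M-k)\,T\min\{T,\sqrt k\}\big).$$
*For every $\varepsilon>0$, the same bound holds if correctness is required only on inputs of level at most $\varepsilon$. The implied constant is absolute.*

We first encode a clique problem in the values of $f$ along a prescribed order of insertions. We then force the greedy algorithm to follow that order.

During the construction, scores may be $-\infty$. A state is *available* at a given time if its similarity there is finite. A transition or a walk is *allowed* if its score is finite.

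**Definition 2** *Take a complete $\nu$-partite graph, one of whose parts is $I$, with weights of absolute value less than $1/\binom\nu2$. A clique test is an instance with $T\ge3$ and states $I\cup\{u_1,\dots,u_K\}$, in which each score is either always $-\infty$ or a fixed constant plus a fixed sum of weights. It comes with indices $1\le K_1<\dots<K_J=K$ and constants satisfying $\kappa_1\ge5$ and $\kappa_{j+1}\ge\kappa_j+5$. With $U_m=\{u_1,\dots,u_m\}$, the following must hold for all such weights, all $i\in I$ and all $j\in[J]$.*

- *(a) Every allowed walk visits $I$. At times $T-1$ and $T$, only $u_1$ is available, with score zero. The only allowed transition out of $u_1$ is its loop.*
- *(b) $f(U_{K_j}\cup\{i\})=\kappa_j+C_{i,j}$, where $|C_{i,j}|<1$ and $\max_{i,j}C_{i,j}=\max_Q w(Q)$.*
- *(c) $f(U_{K_j-1}\cup\{i\})\le\kappa_j-4$.*

The next two lemmas apply to every order $d$. We write $x_+=\max\{x,0\}$.

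**Lemma 2** *Given a clique test, $k\ge2K+2$ and $-1\le\theta^-<\theta^+\le1$, there is an instance with the same $T$, finite nonnegative scores, and states $I\cup\{v_0,\dots,v_{k-1}\}$ with the following properties, where $\Lambda_p=\{v_0,\dots,v_p\}$.*

- *(i) Each score is a constant plus a sum of weights. The unique best singleton is $\{v_0\}$, and $f(\Lambda_p)$ does not depend on $w$.*
- *(ii) For $p\le k-2$, the gain $\delta(v_{p+1}|\Lambda_p)$ is positive. It equals $\theta^+-\theta^-$ when $p=2K_j$.*
- *(iii) For $i\in I$, we have $\delta(i|\Lambda_{2K_j})=(C_{i,j}-\theta^-)_+$ and $\delta(i|\Lambda_{2K_j+1})=(C_{i,j}-\theta^+)_+$.*
- *(iv) All other gains at the sets $\Lambda_p$ are zero.*

*For $d=1$, the level can be made arbitrarily small.*

**Proof.** Define a strictly increasing sequence by $\lambda_0=0$ and
$$\lambda_p=\begin{cases}\kappa_j+\theta^-&\text{if }p=2K_j,\\ \kappa_j+\theta^+&\text{if }p=2K_j+1,\\ \kappa_J+p&\text{if }p>2K+1,\\ \kappa_j-3+p/k&\text{otherwise, where $j$ is least with }p<2K_j.\end{cases}$$
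Put $v_{2m}=u_m$ for $1\le m\le K$, and let every other $v_p$ be a new state. Extend the test as follows.

- The state $v_0$ is always available. It has a loop and a transition to every odd-indexed state.
- Odd-indexed states are available only at time $T-1$. All even-indexed states are made available at time $T$.
- For $1\le p<k$, there is a transition of score $\lambda_p$ from the odd-indexed to the even-indexed member of $\{v_{p-1},v_p\}$.

The scores in the first two items are zero, as are all new scores of lag at least two. All remaining new scores are $-\infty$.

An allowed walk that starts in a test state cannot leave the test states. By (a), it is at $u_1$ at times $T-1$ and $T$, so it is a walk of the original test. Every other allowed walk starts at $v_0$. It either stays there and has value $0$, or uses the last two times for a pair $\{v_{p-1},v_p\}$ and has value $\lambda_p$.

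Thus $\Lambda_p$ has value $\lambda_p$. Adding $v_{p+1}$ raises the value to $\lambda_{p+1}$, and adding a later $v_{p'}$ changes nothing. Adding $i\in I$ gives $\max\{\lambda_p,G\}$, where $G$ is the test value of $U_{\min\{K,\lfloor p/2\rfloor\}}\cup\{i\}$. There are four cases.

- If $p\in\{2K_j,2K_j+1\}$, then $G=\kappa_j+C_{i,j}$.
- If $p>2K+1$, then $G<\kappa_J+1<\lambda_p$.
- If $p=0$, then $G=-\infty$ by (a).
- Otherwise, let $j$ be least with $p<2K_j$. Then $G\le\kappa_j-4<\lambda_p$ by (c).

This proves (ii)–(iv).

Now replace $-\infty$ by $-H$, where the constant $H$ exceeds $(d+1)T$ times a bound on the absolute values of all finite scores. Every walk that was not allowed gets a negative value. Sets containing $v_0$ keep their values, and all other singletons are negative. Finally, add a constant $H'\ge H$ to every score. This shifts all walks equally and makes the scores nonnegative, which gives (i). For $d=1$, the level tends to zero as $H'$ grows, uniformly in $w$. ∎

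**Lemma 3** *Suppose a graph with $N$ cliques has a clique test of order $d$ and length $T$, with $2K+2\le k$ and $|I|=M-k$. Then every pure implementation of order $d$ for sizes $(M,T,k)$ has cost at least $N-|I|J$.*

**Proof.** Apply Lemma 2 with $\theta^\pm=\pm1$. At $\Lambda_{2K_j}$, the next state $v_{2K_j+1}$ has gain $2$, while $i\in I$ has gain $C_{i,j}+1\in(0,2)$. In every other iteration after the first, only $v_{p+1}$ has positive gain at $\Lambda_p$. So for all $w$ near $0$, the greedy algorithm selects $v_0,\dots,v_{k-1}$ without ties.

The circuit assigned to this sequence outputs every $C_{i,j}$ up to an additive constant. Its inputs can be formed from $w$ by additions alone. Remove the constants and combine these outputs with $|I|J-1$ further max gates. The result computes $\max_Qw(Q)$ near $0$, and Lemma 1 applies. ∎

It remains to build a test with many cliques. We borrow the idle states and time blocks from Backurs & Tzamos (2017). Bonuses that favor the latest insertion, and a shared middle layer, appear in the reduction of Saha et al. (2024).

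The difficulty here is that only $k$ states may be inserted, each with fixed transitions. A walk must remember one of about $k$ vertices while passing through a state inserted for the current phase. We store part of that vertex in the identity of the state and the rest in the *time* of the visit. On long sequences a phase then needs only about $\sqrt k$ states, which leaves room for about $\sqrt k$ phases.

**Lemma 4** *Let $n\le m$ and $T\ge20nL$. Consider the graph with six parts $I,Z,X,Y,A,B$, where $Z$ is a copy of $[L]$, $X$ and $Y$ are copies of $[n]$, and $A$ and $B$ are copies of $[m]\times[n]$. It has a first-order clique test with $J=n^2$ and $K\le16mn$.*

**Proof.** *Construction.* Divide the first $L(4n+14)\le T-2$ times into $L$ blocks, indexed by $z\in Z$. Number the positions in a block $-(2n+7),\dots,-1,1,\dots,2n+7$. A state $\mathsf{start}$ is available at times $1,\dots,T-2$, and a state $\mathsf{end}$ at times $2,\dots,T$, both with score zero.

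Put $j(x,y)=n(x-1)+y$. Each $a=(\alpha,\gamma)\in A$ has five copies $a^1,\dots,a^5$. The left half of block $z$ is as follows, with $x\in X$ and $i\in I$.

| State | Available positions | Similarity |
|---|---|---|
| $\mathsf{sel}_{x,y}$ | $-(n+y+6)$ | $5j(x,y)+w(x,y)+w(x,z)+w(y,z)$ |
| $i$ | $-(n+y+5)$ for each $y\in Y$ | $w(i,z)$ |
| $a^1$ | $-(n+y+4)$ for each $y\in Y$ | $w(a,y)+w(a,z)$ |
| $a^2,\ a^5$ | $-(2n+3),\dots,-1$ | $0$ |
| $a^3$ | $-(\gamma+3)$ | $0$ |
| $\mathsf{hub}_{x,\alpha}$ | $-(n+2),\dots,-3$ | $5x$ |
| $a^4$ | $-(\gamma+1)$ | $0$ |

We call the terms $5j(x,y)$ and $5x$ *bonuses*. The allowed transitions on the left are the loops at $\mathsf{start}$, $a^2$ and $a^5$, together with
$$\mathsf{start}\to\mathsf{sel}_{x,y}\xrightarrow{w(i,x)+w(i,y)}i\xrightarrow{w(i,a)}a^1\to a^2\to a^3,$$
$$a^3\xrightarrow{w(a,x)}\mathsf{hub}_{x,\alpha}\to a^4\to a^5,$$
for all $x,y,i$ and $a=(\alpha,\gamma)$. Unlabeled transitions have score zero.

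The right half is the mirror image, with positive positions and reversed transitions. It uses $B$ in place of $A$ and $\mathsf{end}$ in place of $\mathsf{start}$. It has its own states $\overline{\mathsf{sel}}$ and $\overline{\mathsf{hub}}$, but shares the states of $I$. It keeps the bonuses and the four weights that involve $b\in B$, and drops the other weights. The halves are joined by transitions $a^5\to b^5$ of score $w(a,b)$. All other scores are $-\infty$.

*Allowed walks.* An allowed walk begins at $\mathsf{start}$ and leaves it for some $\mathsf{sel}_{x,y}$ in some block $z$. It then visits some $i\in I$. No state $\overline{\mathsf{sel}}$ is available at a negative position, so the walk continues to some $a^1$, at the position belonging to the same $y$.

It waits in $a^2$, visits $a^3$ at position $-(\gamma+3)$, and enters a hub with second index $\alpha$. Among the successors of this hub, only the fourth copy of $(\alpha,\gamma)$ is available at position $-(\gamma+1)$. The walk therefore returns to the same vertex $a$. It waits in $a^5$ until position $-1$ and crosses to some $b^5$.

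In the same way it traverses the right half, keeping $b$, and leaves through a state of $I$ and a state $\overline{\mathsf{sel}}_{x',y'}$, having collected $w(b,y')$. It then stays at $\mathsf{end}$. Its value is the sum of four bonuses and fifteen weights, and the weights total less than $1$ in absolute value.

*Insertion order.* Begin with $u_1=\mathsf{end}$, then $\mathsf{start}$ and the $10mn$ copies of vertices. Go through the pairs $(x,y)$ in increasing order of $j=j(x,y)$. If $y=1$, append the $2m$ hubs with first index $x$. Then append $\mathsf{sel}_{x,y}$ and $\overline{\mathsf{sel}}_{x,y}$, and let $K_j$ be the index of the latter. Thus $K=2+12mn+2n^2\le16mn$. Put $\kappa_j=10(j+x)$.

Property (a) holds by construction. In $U_{K_j}\cup\{i\}$, the bonuses of a walk total at most $\kappa_j$. Equality holds exactly when both selectors have index $(x,y)$ and both hubs have first index $x$. These walks have values $\kappa_j+w(i,z,x,y,a,b)$, and every triple $(z,a,b)$ occurs. Every other walk loses at least $5$ in bonuses, so its value is below $\kappa_j-4$. This proves (b), with
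$$C_{i,j}=\max_{z,a,b}w(i,z,x,y,a,b).$$
It also proves (c), because $U_{K_j-1}$ lacks $\overline{\mathsf{sel}}_{x,y}$. ∎

**Proof of Theorem 2.** Take $|I|=M-k$ and
$$n=\Big\lfloor\frac{\min\{T,\sqrt k\}}{20}\Big\rfloor,\qquad m=\Big\lfloor\frac{k}{34n}\Big\rfloor,\qquad L=\Big\lfloor\frac{T}{20n}\Big\rfloor.$$
Then $n,L\ge1$, $m\ge11n$ and $2K+2\le34mn\le k$. By Lemmas 3 and 4, the cost is at least
$$(M-k)\,n^2\big(L(mn)^2-1\big)\ \ge\ \tfrac12(M-k)\cdot n\cdot nL\cdot(mn)^2.$$
The claim follows from $n\ge\min\{T,\sqrt k\}/40$, $nL\ge T/40$ and $mn\ge k/68$. Only instances from Lemma 2 were used, and these can be given level at most $\varepsilon$. ∎

**Remark 1** *At level zero, (1) is ordinary facility location and the greedy table costs $O(kMT)$. For $T\ge\sqrt k$ and $M\ge2k$, allowing any positive level therefore raises the worst-case pure cost by a factor $\Omega(k^{3/2})$.*

The construction also applies to algorithms that use arbitrary operations and never compute the table.

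**Corollary 1** *Let $c\ge1$. Suppose an algorithm returns the greedy set in time $O(k^cMT)$ on first-order instances with polynomially bounded nonnegative integer scores. Then the maximum clique weight of a complete 8-partite graph, with parts of size $n$ and polynomially bounded integer weights, can be found in time $O(n^{2c+3}\log n)$.*

**Proof.** Let $W\ge1$ be an integer bounding the absolute weights. As in Nešetřil & Poljak (1985), merge three pairs of parts into parts $I,A,B$ of size $n^2$, summing the weights between merged vertices. Call the other two parts $X,Y$. Let $Z$ be a single vertex, and move the weight inside each merged pair to its edge to $Z$. The other edges to $Z$ have weight zero. Scale all weights by $\eta=1/(100W)$, and apply Lemma 4 with $m=n$, $L=1$ and $T=20n$.

For an integer $R$ with $|R|\le28W$, apply Lemma 2 with $k=2K+2$, $\theta^-=(R-\frac23)\eta$ and $\theta^+=(R-\frac13)\eta$. If every clique weighs less than $R$, the states of $I$ have gain zero at every $\Lambda_p$ and are never selected. Otherwise, take the first $j$ for which some $C_{i,j}\ge R\eta$. The greedy algorithm reaches $\Lambda_{2K_j}$, where this $i$ has gain at least $2\eta/3$ and every state outside $I$ has gain at most $\eta/3$.

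So the greedy set meets $I$ exactly when some clique weighs at least $R$. We have $k,M=\Theta(n^2)$ and $T=\Theta(n)$. The instance can be written in time $O(n^4)$, and clearing denominators gives polynomially bounded integers. Binary search on $R$ finishes the proof. ∎

**Remark 2** *The exponent $c=5/2$ corresponds to exhaustive search, and $c=2$ would give time $O(n^7\log n)$. Alman & Vassilevska Williams (2026, Corollary 39) obtain $O(n^{8-\xi})$ for a small constant $\xi>0$. In particular, Theorem 2 should not be read as a lower bound for unrestricted algorithms.*

**Remark 3** *These results concern running the greedy algorithm on $f$, not attaining an approximation ratio by other means. For example, running it on the facility location surrogate in equation (20) of Elhamifar (2019) costs $O(kMT)$ once the surrogate is formed. By equation (19) of that paper, this achieves the ratio $(1-1/e)\frac{1-\varepsilon}{1+\varepsilon}$.*

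## 4. Higher-Order Dynamics

Footnote 1 of Elhamifar (2019) points out that the method extends to higher-order Markov models. The saving of Theorem 1 does not extend, because a second-order walk can remember a vertex without spending time on it.

**Theorem 3** *Fix $d\ge2$, and let $k\ge4d+18$, $T\ge d+8$ and $M\ge2k$. The least cost of a pure implementation of order $d$ is $\Theta(k^{d+2}MT)$, with constants depending only on $d$.*

**Proof.** The Viterbi recursion on $d$-tuples computes each table entry in $O(k^{d+1}T)$ operations. This gives the upper bound.

For the lower bound, put $n=\lfloor(k-6)/(2d+6)\rfloor\ge2$ and $L=\lfloor(T-3)/(d+5)\rfloor\ge1$. Take parts $I,Z,X,A_0,\dots,A_d$, where $|I|=M-k$, $Z=[L]$, and the other parts are copies of $[n]$. The states are $\mathsf{start}$ and $\mathsf{end}$, available as before, the vertices outside $Z$, and a second copy $\bar X$ of $X$.

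From time 2 on, place $L$ blocks with positions $-2,-1,0,\dots,d+2$. Make the sets
$$I,\ X,\ A_0,\ \dots,\ A_d,\ I,\ \bar X$$
available at these positions, in this order. Allow all transitions between consecutive sets in the list, from $\mathsf{start}$ to $I$, and from $\bar X$ to $\mathsf{end}$. Also allow the loops at $\mathsf{start}$ and $\mathsf{end}$.

The states $x$ and $\bar x$ each receive a similarity bonus $5x$. In block $z$, the vertex $v$ at each of the positions $-2,\dots,d$ also receives $w(v,z)$. The other weights are assigned as follows.

| Weight | Ordered pair of states | Lag |
|---|---|---|
| $w(i,x)$ | $(i,x)$ | $1$ |
| $w(a_g,a_h)$, $g<h$ | $(a_g,a_h)$ | $h-g$ |
| $w(i,a_0)$ | $(i,a_0)$ | $2$ |
| $w(i,a_h)$, $h\ge1$ | $(a_h,i)$ | $d+1-h$ |
| $w(x,a_h)$, $h<d$ | $(x,a_h)$ | $h+1$ |
| $w(x,a_d)$ | $(a_d,\bar x)$ | $2$ |

All these lags are at most $d$. The remaining allowed transitions and the remaining scores of lag at least two are zero.

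Insert $\mathsf{end}$, $\mathsf{start}$ and all the sets $A_h$, followed by the states $1,\bar1,\dots,n,\bar n$ of $X\cup\bar X$. Let $K_j$ be the index of $\bar j$, and let $\kappa_j=10j$.

Between $\mathsf{start}$ and $\mathsf{end}$, an allowed walk in $U_{K_j}\cup\{i\}$ reads either $i,x,a_0,\dots,a_d,i,\bar x'$ or just $i,\bar x'$. Its bonus equals $\kappa_j$ exactly when it has the first form with $x=x'=j$. It then collects each weight of the clique $(i,z,j,a_0,\dots,a_d)$ once, and every choice of $z,a_0,\dots,a_d$ occurs. Every other walk has bonus at most $\kappa_j-5$, and so has value below $\kappa_j-4$.

This is a clique test with $J=n$ and $K=2+(d+3)n$, so $2K+2\le k$. Lemma 3 gives a cost of at least $(M-k)\,n\,(Ln^{d+1}-1)=\Omega(k^{d+2}MT)$. ∎

## 5. Conclusions

We determined, up to constant factors, the cost of computing the greedy table of sequential facility location by pure dynamic programming. On long sequences with $M\ge2k$, the exponent of the budget is $5/2$ for first-order dynamics and $d+2$ for every fixed order $d\ge2$. The complexity for unrestricted algorithms remains open, as does the memory needed to attain the exponent $5/2$.
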